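# Stochastic Shortest Path with Adversarial Costs and Arbitrary Unknown Dynamics: When Do the Two Regrets Add?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Luo (2021) conjectured that adversarial costs multiply the regret of learning an unknown stochastic shortest path problem by $\sqrt{T_\star/D}$, where $T_\star$ is the hitting time of the optimal policy and $D$ is the diameter. We study this interaction for arbitrary classes of dynamics, with costs that combine $d$ known nonnegative features. Given any learner with regret $R_{\rm fix}\ge D\sqrt K$ on fixed costs over $K$ episodes, we obtain expected regret
$$8\sqrt{DT_\star K\ln(dK^3)}+\mathrm{poly}(d,\ln K)\,(R_{\rm fix}+T_\star)$$
against an oblivious adversary with full information. The first term is optimal up to a logarithm even for known transitions, so the two sources of regret add in every class. The reduction is efficient, allows unbounded episodes, and does not know $D$, $T_\star$ or $R_{\rm fix}$. We also show that the additive bound fails under bandit feedback, with high probability, and against an adaptive adversary. In each case, some class with $d\le3$ forces regret $\Omega(R_{\rm fix}T_\star/D)$.

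## 1 Introduction

**Table 1.** Our results. $R_{\rm fix}\ge D\sqrt K$ bounds the regret for a fixed, known cost and unknown transitions. The theorems give the parameter ranges.

| Feedback | Adversary | Criterion | Regret | Scope |
|---|---|---|---|---|
| Full | Oblivious | Expectation | $\tilde O(\sqrt{DT_\star K})+\mathrm{poly}(d,\ln K)(R_{\rm fix}+T_\star)$ | Every class (Theorem 2) |
| Bandit | i.i.d. | Expectation | $\Omega((R_{\rm fix}^2T_\star K)^{1/3})$ | Some class (Theorem 3a) |
| Full | Oblivious | High probability | $\Omega(R_{\rm fix}T_\star/D)$ | Some class (Theorem 3b) |
| Full | Adaptive | Expectation | $\Omega(R_{\rm fix}T_\star/D)$ | Some class (Theorem 3c) |

In the stochastic shortest path (SSP) problem, a learner repeatedly travels to a goal state and pays for each step. Two difficulties have been studied separately. With known transitions and adversarial costs, the minimax regret under full information is $\tilde\Theta(\sqrt{DT_\star K})$. With fixed costs and an unknown tabular transition on $S$ states and $A$ actions, it is $\tilde\Theta(D\sqrt{SAK})$. Only the first rate involves $T_\star$, which can be arbitrarily larger than $D$.

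Chen and Luo (2021) studied both difficulties together and proved an upper bound of $\tilde O(\sqrt{S^2ADT_\star K})$. Their lower bound is the sum of the two rates above. They conjectured that a non-stochastic adversary can force $\Omega(\sqrt{SADT_\star K})$, so that the hitting time would multiply the cost of learning the dynamics.

The same question arises for every model of the dynamics, and we address it without assuming one (see Table 1).

- (Section 3) Any fixed-cost learner can be made to explore while its expected feature usage stays nearly below a chosen target in *every* episode. If it cannot, it returns a certificate that the target is too ambitious.
- (Section 4) This gives the additive bound in the abstract. There is no dependence on the minimum cost or on hitting times from other states. In the tabular case, it shows that no oblivious adversary can establish the conjecture for expected regret. It also gives, as far as we know, the first $\sqrt K$ bound for adversarial SSP with function approximation.
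- (Section 5) In general classes, the conjectured multiplication does occur once the feedback, the criterion or the adversary is changed.

Our polynomial has degree 26, so the result is structural and not a practical algorithm. We do not settle the tabular conjecture for adaptive adversaries.

**Technical contributions.** We run copies of the given learner on artificial costs. Three obstacles arise.

First, a copy may spend a very long time in a region that is cheap for it and expensive in reality. We price each feature inversely to the credit accumulated in it, so that long excursions are paid for in advance.

Second, the costs may be correlated with the exploration schedule. A random delay removes this correlation.

Third, every new target is expensive. We choose targets by a cutting-plane method that treats the unknown regret of the learner as one more coordinate. It uses only $\mathrm{poly}(d,\ln K)$ targets. It sees only forecasts of the costs, which keeps polynomial factors of $d$ out of the leading term.

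**Related work.** Rosenberg and Mansour (2021) introduced adversarial SSP, and Chen, Luo and Wei (2021) found the minimax rates for known transitions. Chen and Luo (2021) and Chen, Luo and Rosenberg (2022) treat unknown tabular transitions. In both papers, the hitting time multiplies the transition term under adversarial costs. We borrow from Chen and Luo the use of a fixed-cost learner to finish an abandoned episode.

For bounded episodes, Li and Tsuchiya (2026) and Zhang (2026) obtain the tabular minimax rate. Liu, Wei and Zimmert (2023) and Liu, Wei and Zhou (2026) treat linear MDPs as online linear problems over an unknown feasible set, a view we share. The closest general results are by Liu, Wei and Zimmert (2025a,b), who bound adversarial regret through decision-estimation coefficients and the size of a hypothesis class. They assume bounded episode returns and do not separate $D$ from $T_\star$.

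Several tools come from elsewhere. Steering is a form of approachability (Blackwell, 1956), which Miryoosefi et al. (2019) implement with reinforcement learning oracles. Playing a point that dominates a target comes from Kakade, Kalai and Ligett (2007); see also Garber (2017). Lemma 1 is a conic version of the method of Yamnitsky and Levin (1982). Our forecasts combine the constraint reduction of Cutkosky and Orabona (2018) with the Prod update of Cesa-Bianchi, Mansour and Stoltz (2007), mixed over learning rates as in Koolen and van Erven (2015).

## 2 Preliminaries

An SSP instance has countable state and action spaces, an initial state $s_0$, a goal state and an unknown transition function. Each state-action pair has a known feature $\phi(s,a)$ in the probability simplex of $\mathbb R^d$. In episode $k\le K$, the pair costs $\langle\phi(s,a),c_k\rangle$, where $c_k\in[0,1]^d$. Indicator features give the tabular problem. The features need not be related to the dynamics.

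The *usage* $x$ of an episode is the sum of its features. Its cost is $\langle x,c_k\rangle$ and its length is $\|x\|_1$. Except in Section 5, the sequence $c_1,\dots,c_K$ is fixed in advance and $c_k$ is revealed after episode $k$.

**Learning objective.** A policy is any randomized, history-dependent rule for one episode. Write $q_\pi$ for its expected usage. The diameter $D\ge1$ is the supremum over states of the smallest expected time to the goal. Let $\pi^\star$ be the best goal-reaching policy in hindsight and let $T_\star=\|q_{\pi^\star}\|_1$. The regret is
$$R_K=\sum_k\langle x_k-q_{\pi^\star},c_k\rangle .$$
Optimality of $\pi^\star$ gives $\sum_k\langle q_{\pi^\star},c_k\rangle\le DK$.

**Constants.** We assume $K\ge4$ and set
$$\Lambda=C_0(d+\ln K),\qquad \delta=(\Lambda K)^{-5},\qquad B=4K^2 .$$
The absolute constant $C_0$ is large enough that $Cd\le\Lambda$ and $C\ln(\Lambda K)\le\Lambda$ for every numerical constant $C$ in the proofs. Inequalities between vectors are coordinatewise.

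**Fixed-cost learners.** We are given an algorithm $\mathcal B$ that takes a cost vector $u$ as input. The behavior of a copy of $\mathcal B(u)$ in its next episode is a policy, which we can replay by storing the copy's memory.

**Definition 1.** $\mathcal B$ *attains* $(q,R)\in\mathbb R_+^d\times[1,\infty)$ if, for each $u\in[\delta,1]^d$, with probability at least $1-\delta$, $\mathcal B(u)$ completes $K$ episodes whose usages satisfy
$$\max_{t\le K}\sum_{\tau\le t}\langle x_\tau-q,u\rangle\le R,\qquad \sum_{t\le K}\langle x_t,u\rangle^2\le R^2. \tag{1}$$

We also use a *rescue* routine that reaches the goal from any state in at most $R_f$ steps in expectation. An ordinary regret bound supplies both (1) and a rescue routine (Theorem 2). Our algorithm knows none of $q$, $R$ and $R_f$.

**Frames.** A *frame* is an invertible $n\times n$ matrix $W$ with $n\ge2$. It has

- a *cone* $\{v:Wv\ge0\}$;
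- *edges* $b_j=W^{-1}e_j$ and a *center* $v_0=\sum_jb_j$;
- a *size function* $\sigma(v)=\mathbf 1^\top Wv$.

A nonzero linear function $f$ *cuts* $W$ if $f(v_0)\le\frac12\max_jf(b_j)^+$.

**Lemma 1.**

(i) If $f$ does not cut $W$, then $f(v_0)\ge0$ and $-2nf(v_0)\le f(b_j)\le2f(v_0)$ for all $j$.

(ii) If $f$ cuts $W$, one can compute a frame $W'$ with the same size function and $|\det W'|\ge e^{1/(16n^2)}|\det W|$, whose cone contains $\{v:Wv\ge0,\ f(v)\ge0\}$.

(iii) If the columns of an $n\times n$ matrix $V$ lie in the cone and have size at most $s$, then $|\det W|\,|\det V|\le s^n$.

We call the operation in (ii) *cutting by $f$*.

## 3 Serving a Target with a Fixed-Cost Learner

A *target* is a pair $(z,r)\in[0,B]^d\times[1,B]$. Here $z$ is a usage allowance per episode and $r$ is a guess at the learner's regret. A *refutation* is a nonzero linear function of $(p,\rho,m)\in\mathbb R^d\times\mathbb R\times\mathbb R$ that vanishes at $(z,r,1)$ and is nondecreasing in $p$ and $\rho$.

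In this section $n=d+1$, and we append a zero coordinate to $z$. Let $\bar u$ be a probability vector in $\mathbb R^n$. To *cap* a policy at $\bar u$, follow it until its cost under $\bar u_{1:d}$ exceeds $r$, and then call the rescue routine.

The *record* $x\in\mathbb R_+^n$ of an episode consists of its usage before rescue and one further coordinate. That coordinate is $r$ if rescue was called and $0$ otherwise. Thus $\langle x,\bar u\rangle\le3r$.

**Steering.** Algorithm 1 tracks a credit $Z$ and its running maximum $M$. Half of $M$ is held in reserve, and the remaining credit determines a price vector $u$. If a stored policy is known to beat the target at this price, we replay it. Otherwise we advance a copy of $\mathcal B$, called a *probe*. Its cost vector is the center of a cone containing all prices not yet covered.

---

**Algorithm 1: STEER$(z,r,\ell)$**

Set $\mu=\Lambda^3r$, $\Gamma=\Lambda^{10}r$, $W=I$ and $Z=M=0$. Start with an empty library and no active probe. For $t=1,\dots,\ell$:

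1. Set $u_i=1/(1+(Z_i-M_i/2)^+)$ for $i\le n$.
2. If some library entry $(f,\pi)$ has $f(u)<\|u\|_1$, play $\pi$ for the oldest such entry.
3. Otherwise take a probe step.
   - If no probe is active, cut $W$ by coordinate functions until none cuts it. Set $\bar u=v_0/n$ and start a fresh copy of $\mathcal B(\bar u_{1:d})$.
   - Play the probe's next policy, capped at $\bar u$. Give this step the weights $\omega_j=(Wu)_j/n$ for $1\le j\le n$, and $\omega_0=1-\|u\|_1/n$.
4. With record $x$, set $Z\leftarrow Z+(z-x)/\Gamma$ and $M\leftarrow\max(M,Z)$.
5. After a probe step, apply the first rule that fits, if any. Sums run over the $t'$ steps of this probe.
   - If $\sum\langle x,\bar u\rangle^2>r^2$, stop with refutation $\rho-rm$.
   - If $\sum\langle x-z,\bar u\rangle>r$, stop with refutation $t'\langle p-mz_{1:d},\bar u_{1:d}\rangle+\rho-rm$.
   - If $f_j(v)=\sum\omega_j\langle x-z,v\rangle+\mu\sigma(v)$ cuts $W$ for some $0\le j\le n$, cut by it and end the probe. Add $(f_j,\pi)$ to the library, where $\pi$ mixes the probe's capped policies in proportion to their weights $\omega_j$.

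Return the number of steps $t_0$, the uniform mixture $\bar\pi$ of the policies played, and the refutation if there is one.

---

The mixture in Step 5 is well defined because $\mu\sigma$ never cuts $W$.

**Lemma 2.** Let $\ell\le K$. STEER starts at most $\Lambda^4$ probes, each with $\bar u\ge\delta\mathbf 1$. If every probe, continued without caps, satisfies (1), then any returned refutation is nonnegative at $(q,R,1)$.

Let $\bar x$ be the mean record of $\bar\pi$. Consider the sequence $x_1,\dots,x_{t_0}$ followed by $2t_0$ copies of $\bar x$. For any $\mathcal B$, with probability at least $1-e^{-\Lambda/2}$, every prefix and every suffix of this sequence satisfies
$$\sum(x-z)\le5\Lambda^{12}r\,\mathbf 1 .$$

**Steering alone is not enough.** The adversary could charge for a feature exactly when STEER uses it. We therefore randomize the starting time.

The routine SERVE$(z,r)$ plays one episode each time it is called. It keeps a base policy, which initially calls rescue at once. It proceeds in levels $\ell=1,2,4,\dots$, and level $\ell$ lasts $6\ell$ calls:

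1. Play the base policy $\tau$ times, with $\tau$ uniform in $\{0,\dots,3\ell-1\}$.
2. Run STEER$(z,r,\ell)$, then play $\bar\pi$ for $2t_0$ calls.
3. Play the base policy for the rest of the level.
4. If STEER returned a refutation, announce it now and terminate. Otherwise make $\bar\pi$ the base policy.

**Lemma 3.** Suppose a procedure opens at most $J$ instances of SERVE. Suppose it chooses targets and calls using only the costs, its own randomness and the announced refutations. Let $z(k)$ be the allowance served in episode $k$. Then the expected cost of the served episodes is at most
$$\mathbb E\Big[\sum_k\langle z(k),c_k\rangle+\Lambda^{14}\sum_{\text{targets}}r\Big]+J\Lambda^{13}R_f .$$

## 4 Adversarial Costs with Full Information

It remains to choose a small number of targets. Algorithm 2 keeps a frame in dimension $N=d+2$. We write $p_i$, $\rho$ and $m$ for the coordinate functions. The cone will contain a vector representing the comparator, and the size of that vector will be the unspent part of a regret budget.

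---

**Algorithm 2: Adversarial SSP from a fixed-cost learner**

Set $W=I$ and $\gamma=1/(512N^2)$. Set $w^{i,\eta}=\eta/d$ for $i\le d$ and $\eta\in\mathcal H=\{2^{-j}:1\le j\le\lceil\log_2K\rceil\}$. Repeat the following *stage*.

1. Apply these rules until neither applies.
   - If one of $p_1,\dots,p_d,\ m,\ \rho-\sum_ip_i-m,\ Bm-\rho$ cuts $W$, cut by it.
   - Otherwise, if $\rho(v_0)>\Lambda^{-20}$, add the linear function $\rho/\rho(v_0)$ to every row of $W$.
2. For $j\le N$, write $v_0-b_j/4=m_j(z^j,r^j,1)$ and open SERVE$(z^j,r^j)$. Set $\chi=\Lambda^{14}\sum_jr^j$, and let $h$ be the zero function.
3. In each episode $k$:
   - Set $w_k(i)=\sum_\eta w^{i,\eta}$ and find a saddle point $(\theta_k,\hat c_k)$ of
     $$\min_{\theta\in\Delta_N}\ \max_{c\in[0,1]^d}\Big\langle\sum_j\theta_jz^j-w_k,\ c\Big\rangle .$$
   - Set $z_k=\sum_j\theta_{k,j}z^j$. Call instance $j\sim\theta_k$ and observe $c_k$.
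   - Multiply each $w^{i,\eta}$ by $1+\eta(\hat c_k(i)-c_k(i))$. Add $\langle p-mz_k,\hat c_k\rangle$ to $h$.
   - Go to Step 4 if $h(v_0)\ge\gamma$, a refutation was announced, or $k=K$.
4. Let $\beta_j=(h-\chi m)(b_j)$ and multiply row $j$ of $W$ by $1+\beta_j$. Then cut by the refutation, if there is one. Discard the SERVE instances.

An *update* is one application of a rule in Step 1, or one execution of Step 4. After $\lfloor\Lambda^4\rfloor$ updates, use rescue for all remaining episodes.

---

Apart from running and storing copies of $\mathcal B$, an episode requires one linear program and polynomially many arithmetic operations.

**Analysis.** The saddle point gives
$$\langle z_k,\hat c_k\rangle\le\langle z^j,\hat c_k\rangle\ \text{ for all }j,\qquad \langle z_k-w_k,c_k-\hat c_k\rangle\le0. \tag{2}$$
Consequently,
$$\sum_k\langle z_k-q,c_k\rangle\le\sum_k\langle z_k-q,\hat c_k\rangle+\sum_k\langle w_k-q,c_k-\hat c_k\rangle. \tag{3}$$
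The last sum does not involve the dynamics and produces the leading term. For the other sum, we show that every update but the last increases $|\det W|$ by a fixed factor. The comparator stays in the cone, which bounds both the number of updates and the regret on the forecasts $\hat c_k$.

**Theorem 1.** For every oblivious cost sequence and every pair $(q,R)$ attained by $\mathcal B$ with $\|q\|_1,R\le K^2$, Algorithm 2 satisfies
$$\mathbb E\sum_k\langle x_k-q,c_k\rangle\le8\sqrt{\|q\|_1\sum_k\langle q,c_k\rangle\,\ln(dK^3)}+\Lambda^{25}\big(R+R_f+\|q\|_1\big).$$

The bound depends on how $\mathcal B$ performs on the actual instance. Moreover, $q$ need not be the usage of a policy. Taking $q=\alpha q_\pi$ covers learners that only achieve an approximation ratio $\alpha$.

**Theorem 2.** Suppose that, from every initial state and for every $u\in[\delta,1]^d$, $\mathcal B(u)$ has $K$-episode regret at most $R_{\rm fix}$ with probability at least $1-\delta/2$. Assume $D\sqrt K\le R_{\rm fix}\le K^2/\Lambda$ and $T_\star\le K^2$. Then Algorithm 2, with a rescue routine built from $\mathcal B$ alone, satisfies
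$$\mathbb E[R_K]\le8\sqrt{DT_\star K\ln(dK^3)}+\Lambda^{26}(R_{\rm fix}+T_\star).$$

Up to its logarithm, the first term matches the known-transition lower bound of Chen, Luo and Wei (2021). The term $R_{\rm fix}$ is needed because fixed costs are a special case.

For tabular dynamics, EB-SSP (Tarbouriech et al., 2021) run with the value bound $D$ has $R_{\rm fix}=\tilde O(D\sqrt{SAK}+DS^2A)$. Its dependence on the minimum cost is logarithmic. With $d=SA$ we obtain
$$\mathbb E[R_K]=\tilde O\Big(\sqrt{DT_\star K}+\mathrm{poly}(S,A)\,(D\sqrt K+T_\star)\Big).$$
This is $\tilde O(\sqrt{DT_\star K})$ once $T_\star/D$ and $DK/T_\star$ exceed a fixed polynomial in $SA$. The conjectured lower bound is therefore false for expected regret against oblivious adversaries.

For linear MDPs of dimension $d'$ with linear costs, Chen, Jain and Luo (2022) give an inefficient learner with leading regret $\tilde O(d'^{\,3.5}D\sqrt K)$. Appending $\phi$ to its features and applying Theorem 2 gives a bound of the same additive form, with no dependence on the number of states.

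## 5 Bandit Feedback, High Probability and Adaptive Adversaries

Under bandit feedback, the learner sees only the costs of visited pairs, after the episode ends. An adaptive adversary may choose $c_k$ using the instance and all earlier episodes.

**Theorem 3.** Let $D\le T$ and $R\ge D\sqrt K$ be positive integers with $R(T/D)^2\le DK$. In each case below there is a class of finite SSP instances with $d\le3$, diameter $O(D)$, $T_\star=O(T)$ and $R_{\rm fix}=O(R\ln K)$, on which every learner suffers the stated regret for some instance and adversary.

(a) With bandit feedback and i.i.d. costs, $\mathbb E[R_K]=\Omega((R^2TK)^{1/3})$, which is $\Omega(RT/D)$.

(b) With full information and oblivious costs, $R_K\ge RT/(2D)$ with probability at least $1/(2K)$.

(c) With full information and adaptive costs, $\mathbb E[R_K]=\Omega(RT/D)$.

On these classes, which depend on $K$, Theorem 2 gives $\tilde O(R+\sqrt{DTK})$. Each of its three qualifications is therefore necessary. Part (a) also changes the exponent of $K$: with $D,T=O(1)$, a fixed-cost regret of $\tilde O(\sqrt K)$ becomes $\Omega(K^{2/3})$.

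## A Omitted details for Section 2

**Proof of Lemma 1.** Part (i) follows from the definition and $f(v_0)=\sum_jf(b_j)$. Part (iii) is Hadamard's inequality, since the columns of $WV$ have $\ell_1$ norm at most $s$.

For (ii), put $y=Wv$ and write $f=\sum_if_iy_i$. Scaling $f$ by a positive number or raising its coefficients does not shrink $\{y\ge0:f\ge0\}$. We can therefore assume that, for some $j$,
$$f_j=1,\qquad f_i\le1\ \text{ for all }i,\qquad \sum_{i\ne j}f_i=-\tfrac12 .$$
Indeed, if some coefficient is positive, scale the largest to $1$ and raise the others as needed. If none is positive, first scale a negative coefficient to $-1$ and raise a different one to $1$.

These conditions give $\sum_{i\ne j}f_i^2\le(n-2)+(n-\frac32)^2\le n^2$. With $t=1/(4n^2)$, define new coordinates
$$y_i'=(1-tf_i)y_i\quad(i\ne j),\qquad y_j'=(1-t)y_j+tf .$$
They have the same sum as $y$, and they are nonnegative when $y\ge0$ and $f\ge0$. The log-determinant of this map is
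$$\sum_{i\ne j}\ln(1-tf_i)\ge t/2-t^2n^2=1/(16n^2).\qquad\blacksquare$$

## B Omitted details for Section 3

### B.1 Proof of Lemma 2

**Prices and probes.** Cuts preserve size, so $\sigma(v)=\sum_iv_i$ throughout. Suppose a step advances a probe, or replays the entry produced by that probe. All older entries then have $f(u)\ge\|u\|_1$, so $u$ lies in the cone used by the probe. No coordinate function cuts that frame. By Lemma 1(i), $\bar u$ is a probability vector and
$$u\le2n\|u\|_1\bar u\le2n^2\bar u. \tag{4}$$
Since $u_i\ge1/(1+KB)$, we get $\bar u\ge\delta\mathbf 1$. The weights $\omega_0,\dots,\omega_n$ of a probe step are nonnegative and sum to one.

Whenever Step 3 is reached, every library function satisfies $f(u/\|u\|_1)\ge1$ and $f(e_i)\ge-KB$. Hence the $n$ vectors $u/\|u\|_1+e_i/(KB)$ satisfy all cuts made so far and all coordinate cuts. They have size at most $2$ and determinant at least $(KB)^{-n}$. By Lemma 1, at most $16n^3\ln(2KB)$ cuts have been made. Thus the loop in Step 3 ends, and there are at most $\Lambda^4$ probes.

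If the first stopping rule fires, then (1) implies $R>r$. This includes the case where the probe hits its cap. If the second fires, no episode of the probe was capped, and (1) gives $t'\langle q-z_{1:d},\bar u_{1:d}\rangle+R>r$. This proves the first part of the lemma.

For the second part, let $u_t$ be the price at step $t$, let $\lambda=\Lambda^6$, and define
$$a_t=\frac{\langle x_t,u_t\rangle}{\Gamma},\qquad y_t=\frac{\langle z,u_t\rangle}{\Gamma},\qquad \zeta_t=\lambda a_t^2-\ln(1-a_t)-\ln(1+y_t).$$
By (4), $a_t\le6n^2r/\Gamma\le\Lambda^{-8}$. We first bound $\sum\zeta_t$.

**Probe steps.** Fix a probe and its first $t'\ge1$ steps, and suppose no rule in Step 5 has fired. Then each $f_j(v_0)$ is nonnegative, and
$$0\le\sum_{j=0}^nf_j(v_0)=n\Big(\sum\langle x_t-z,\bar u\rangle+(n+1)\mu\Big)\le2n^2\mu. \tag{5}$$
Since $u_t=n\sum_{j\ge1}\omega_{t,j}b_j$, Lemma 1(i) gives
$$\Gamma\sum(a_t-y_t)\le n\sum_{j\ge1}f_j(b_j)\le2n\sum_{j\ge1}f_j(v_0)\le4n^3\mu .$$
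The left inequality in (5) and Cauchy–Schwarz give $t'\langle z,\bar u\rangle\le\sqrt{t'}\,r+(n+1)\mu$. With (4), this yields $\sum y_t^2\le(4n^3\mu/\Gamma)^2$.

On these steps, use $\zeta_t\le a_t-y_t+y_t^2+(\lambda+1)a_t^2$. On the step at which a rule fires, use $\zeta_t\le a_t+(\lambda+1)a_t^2$. Over the whole probe, $\sum\langle x_t,\bar u\rangle^2\le10r^2$, so $\sum a_t^2\le40n^4r^2/\Gamma^2\le\Lambda^{-16}$.

As $4n^3\mu/\Gamma\le\Lambda^{-4}/10$, each probe contributes at most $\Lambda^{-4}$ to any partial sum of the $\zeta_t$. All probes together contribute at most $1$.

**Replay steps.** Let $\mathbb E_t$ denote expectation given the past before step $t$. For each probe, apply Lemma 6 to $\langle x_t,\bar u\rangle/(3r)$ and to every $\omega_{t,j}\bar u_ix_{t,i}/(3r)$. On the resulting event, each probe that produces an entry satisfies
$$\sum\mathbb E_t\langle x_t,\bar u\rangle^2\le27\Lambda r^2,\qquad \sum\omega_{t,j}(\mathbb E_tx_{t,i}-x_{t,i})\le12\Lambda r/\bar u_i .$$
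Suppose step $t$ replays an entry whose weights sum to $\nu$. Using $f(u_t)<\|u_t\|_1$ and (4),
$$\nu\Gamma(y_t-\mathbb E_ta_t)\ge(\mu-1-24n^2\Lambda r)\|u_t\|_1\ge\tfrac12\mu\|u_t\|_1,$$
$$\nu\Gamma^2\,\mathbb E_ta_t^2\le108n^2\Lambda r^2\|u_t\|_1^2\le\Lambda^4r^2\|u_t\|_1 .$$
Since $\mu\Gamma/(2\Lambda^4r^2)=\Lambda^9/2\ge6\lambda$, we obtain
$$y_t\ge\mathbb E_ta_t+6\lambda\,\mathbb E_ta_t^2. \tag{6}$$
For $0\le a\le\Lambda^{-8}$ we have $e^{\lambda a^2}/(1-a)\le1+a+6\lambda a^2$. Thus (6) implies $\mathbb E_te^{\zeta_t}\le1$.

Condition (6) is determined before step $t$. Apply Ville's inequality to the replay steps on which it holds. Except with probability $e^{-\Lambda}$, they contribute at most $\Lambda$ to every partial sum. On the events so far,
$$\sum_{\tau\le t}\zeta_\tau\le\Lambda+1\quad\text{for all }t. \tag{7}$$

**Credit.** Let $\psi(s)=\ln(1+s)$ for $s\ge0$ and $\psi(s)=s$ for $s<0$. Put $\Psi=\sum_i\psi(Z_i-M_i/2)$, so that the price is $u_i=\psi'(Z_i-M_i/2)$.

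The function $e^\psi$ is convex, so $e^{\psi(s+s')}\ge e^{\psi(s)}(1+\psi'(s)s')$. Updating $Z$ therefore multiplies $e^\Psi$ by at least
$$\prod_i\Big(1+\frac{u_i(z_i-x_i)}\Gamma\Big)\ge\prod_i\Big(1+\frac{u_iz_i}\Gamma\Big)\Big(1-\frac{u_ix_i}\Gamma\Big)\ge(1+y_t)(1-a_t).$$
When $M_i$ rises to $M_i'=Z_i$, the potential falls by
$$\ln\Big(1+\frac{(M_i'-M_i)/2}{1+M_i'/2}\Big)\le\ln\frac{1+M_i'/2}{1+M_i/2}.$$
These losses telescope to at most $n\ln(1+KB)$. By (7), after step $t$,
$$\Psi\ge\lambda\sum_{\tau\le t}a_\tau^2-\Lambda-1-n\ln(1+KB).$$
Each term of $\Psi$ is at most $\ln(1+KB)$. Hence at all times
$$Z\ge M/2-\Lambda^2\mathbf 1,\qquad \sum a_t^2\le\Lambda^{-4}. \tag{8}$$

**The mean of $\bar\pi$.** Let $M_{t-1}$ be the running maximum before step $t$. Then $x_{t,i}/\Gamma\le a_t/u_{t,i}\le a_t(1+M_{t-1,i})$. For each $i$ and each power of two $1\le s\le2(1+KB)$, apply Lemma 6 to
$$\frac{\Lambda^2x_{t,i}}{\Gamma s}\,\mathbf 1\{1+M_{t-1,i}\le s\}\ \le\ \Lambda^2a_t .$$
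By (8), the squares of these variables sum to at most one. From now on, let $Z$ and $M$ denote the final values. Choosing $s$ between $1+M_i$ and $2(1+M_i)$ gives
$$\sum_t(\mathbb E_tx_{t,i}-x_{t,i})/\Gamma\le8(1+M_i)/\Lambda\le(1+M_i)/4 .$$
Together with (8), this shows
$$t_0(\bar x-z)/\Gamma\le2\Lambda^2\mathbf 1-M/4. \tag{9}$$

**Conclusion.** Measure the excess $\sum(x-z)$ in units of $\Gamma$.

- A prefix of the run has excess at most $\Lambda^2\mathbf 1$, by (8).
- A suffix of the run has excess at most $M-Z\le M/2+\Lambda^2\mathbf 1$.
- Up to $2t_0$ copies of $\bar x$ have excess at most $4\Lambda^2\mathbf 1$, by (9).
- All $2t_0$ copies have excess at most $4\Lambda^2\mathbf 1-M/2$.

Every prefix and suffix of the combined sequence thus has excess at most $5\Lambda^2\mathbf 1$. We used at most $\Lambda^7$ events, each failing with probability at most $3e^{-\Lambda}$. A union bound finishes the proof. ∎

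### B.2 Proof of Lemma 3

Only levels $\ell\le K$ are reached. A run of STEER depends neither on the true costs nor on when its episodes take place. We may therefore sample the runs for all levels of a target when it is opened.

Let $\mathcal G$ be generated by these runs and by the randomness of the calling procedure. Refutations are announced at the ends of levels, so all targets and call times are $\mathcal G$-measurable. Given $\mathcal G$, the delays remain uniform, and the episodes outside STEER are fresh draws from their policies.

Fix a target whose runs all satisfy the prefix and suffix bound of Lemma 2, and consider call $s$ of level $\ell$. As $\tau$ varies, $s-\tau$ ranges over $3\ell\ge3t_0$ consecutive integers. Their intersection with $\{1,\dots,3t_0\}$ is empty, a prefix or a suffix.

The remaining values of $\tau$ play the base policy. Its mean excess is at most $5\Lambda^{12}r/\ell$ in each coordinate. For $\ell=1$ this is immediate. For $\ell>1$ it is the suffix bound for the $\ell$ copies of $\bar x$ at the previous level. The record of the call therefore satisfies
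$$\mathbb E[x\mid\mathcal G]\le z+\frac{7\Lambda^{12}r}{\ell}\mathbf 1 .$$
These errors sum to at most $42\Lambda^{12}r(1+\log_2K)$ over all calls.

Every coordinate of every record is at most $3r/\delta$. Failures of Lemma 2 thus add at most $(3Kr/\delta)(1+\log_2K)e^{-\Lambda/2}\le r$ in expectation. The total expected error is at most $\Lambda^{13}r$ per coordinate.

The first $d$ coordinates add cost at most $d\Lambda^{13}r\le\Lambda^{14}r$. The last coordinate shows that the expected number of rescues is at most $\Lambda^{13}$. Summing over targets proves the lemma. ∎

## C Omitted details for Section 4

Fix $(q,R)$ as in Theorem 1 and put $L=\ln(dK^3)$.

**Lemma 4.** For any $c_k,\hat c_k\in[0,1]^d$,
$$\sum_k\langle w_k-q,c_k-\hat c_k\rangle\le8\sqrt{L\|q\|_1\sum_k\langle q,c_k\rangle}+4L\|q\|_1+|\mathcal H| .$$

*Proof.* Let $C_i=\sum_kc_k(i)$ and $X_i=\sum_k\hat c_k(i)-C_i$. By telescoping, the left side equals
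$$|\mathcal H|+\sum_i\Big(q_iX_i-\sum_\eta w^{i,\eta}_{K+1}/\eta\Big).$$
Term $i$ is nonpositive if $X_i\le0$. Otherwise, use $\ln(1+s)\ge s-s^2$ for $s\ge-\frac12$ and $(\hat c-c)^2\le\hat c+c$ to get
$$w^{i,\eta}_{K+1}/\eta\ge d^{-1}\exp(\eta X_i/2-2\eta^2C_i).$$
Since $q_iX_i\le K^3$, term $i$ is nonpositive unless $X_i\le2L/\eta+4\eta C_i$ for every $\eta\in\mathcal H$. In that case, the largest $\eta\in\mathcal H$ with $\eta^2C_i\le L$ gives $X_i\le8\sqrt{LC_i}+4L$. Sum over $i$ and apply Cauchy–Schwarz. ∎

Let $\mathcal E$ be the event that every probe, continued without caps to $K$ episodes, satisfies (1).

**Lemma 5.** Algorithm 2 is well defined. On $\mathcal E$, it never reaches its update limit, and
$$\sum_k\langle z_k-q,\hat c_k\rangle+\sum_{\text{stages}}\chi\le\tfrac12\Lambda^{25}(R+\|q\|_1).$$

*Proof.* **The targets are valid.** After Step 1, each listed function $f$ has $f(v_0)>0$. By Lemma 1(i),
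$$\tfrac12f(v_0)\le f(v_0-b_j/4)\le Nf(v_0).$$
The same holds for $\rho$, which is a sum of listed functions. Hence $m_j>0$, each $(z^j,r^j)$ is a target, and $r^j\le2N\rho(v_0)/m(v_0)$. It follows that
$$\varepsilon:=\chi\sum_j|m(b_j)|\le4N^4\Lambda^{14}\rho(v_0)\le4N^4\Lambda^{-6}\le\gamma/8 .$$

**Updates increase the determinant.** The second rule of Step 1 doubles it, by the matrix determinant lemma.

For Step 4, let $H=h(v_0)$. One episode increases $H$ by at most $\sum_ip_i(v_0)\le\rho(v_0)\le\gamma$, so $H\le2\gamma$. By (2), $h(v_0-b_j/4)\ge0$, that is, $h(b_j)\le4H$ for all $j$. Since $\sum_jh(b_j)=H$, this gives $H\ge0$ and $\sum_j|h(b_j)|\le8NH$. Thus $\|\beta\|_1\le8NH+\varepsilon\le1/(30N)$, and
$$\sum_j\ln(1+\beta_j)\ge H-\varepsilon-(8NH+\varepsilon)^2\ge H/2-\gamma/4 .$$

We next check that a refutation $f$ still cuts after the rescaling. It vanishes at some $v_0-b_j/4$, so $\sum_if(b_i)\le F/4$, where $F=\max_if(b_i)^+$. Rescaling divides $f(b_i)$ by $1+\beta_i$. The claim is clear if $F=0$. Otherwise, with $s=1/(30N)$, the value at the new center is at most
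$$\frac F{1+s}\Big(\frac14+\frac{2Ns}{1-s}\Big)\le\frac F{2(1+s)},$$
while the largest new coefficient is at least $F/(1+s)$. So $f$ cuts.

Every update, except possibly the one after episode $K$, therefore increases $\ln|\det W|$ by at least $\gamma/4$.

**The comparator stays in the cone.** Let $R'=R+\|q\|_1+2$ and $v^\star=(q,R',1)$. Consider the $N$ vectors $v^\star$ and $v^\star+e_i$ for $i\le d+1$. All functions listed in Step 1 are nonnegative on them. On $\mathcal E$, so are all refutations, by Lemma 2 and monotonicity. The other operations add a nonnegative number to each coordinate of $Wv$ or multiply it by a positive number. These vectors thus remain in the cone.

The size function has the form
$$\sigma(p,\rho,1)=\sum_ip_i+1+(1+\kappa)\rho+\sum_k\langle p-z_k,\hat c_k\rangle-\sum\chi ,$$
where the sums cover completed stages, and $\kappa\le N\Lambda^{24}$ comes from the second rule of Step 1.

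Our $N$ vectors have determinant $\pm1$ and size at most $(\Lambda K)^{26}$. By Lemma 1(iii), the number of updates is at most $1+104N\ln(\Lambda K)/\gamma<\Lambda^4-1$. Finally, $\sigma(v^\star)\ge0$ bounds the left side of the lemma by $(\kappa+2)R'$, which proves the claim. ∎

### C.1 Proof of Theorem 1

The algorithm opens at most $N\Lambda^4$ targets and starts at most $\Lambda^{10}$ probes. Each probe uses fresh randomness, so $\Pr(\mathcal E^c)\le\Lambda^5K^{-5}$.

The allowance served in episode $k$ has conditional mean $z_k$. By Lemmas 3 and 5, the expected total cost is at most
$$\mathbb E\Big[\sum_k\langle z_k,c_k\rangle+\sum\chi\Big]+\Lambda^{18}R_f+KR_f\Pr(\mathcal E^c),$$
where the first sum covers the served episodes. The bracket is always at most $KB+\Lambda^{19}B$, so $\mathcal E^c$ contributes at most $\Lambda^{24}$ to its expectation. On $\mathcal E$, apply (3) with Lemmas 4 and 5. Collecting terms gives the theorem. ∎

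### C.2 Proof of Theorem 2

Fix an initial state and a cost vector $u$. Let $V\in[0,D]$ be the optimal cost-to-go, and let $PV(s,a)$ be its expectation at the next state. Each pair has a nonnegative *gap*
$$\langle\phi(s,a),u\rangle+PV(s,a)-V(s).$$
The cost of episode $t$ of $\mathcal B(u)$ is $C_t=V(s_0)+\Delta_t+\xi_t$. Here $\Delta_t\ge0$ is the sum of its gaps, and $\xi_t=\sum_i(V(s^{i+1})-PV(s^i,a^i))$.

For $|\eta|\le1/(2D)$, the running product of the ratios
$$\frac{1+\eta V(s^{i+1})}{1+\eta PV(s^i,a^i)}$$
is a nonnegative martingale. The function $\varphi(v)=\eta v-\ln(1+\eta v)$ is nondecreasing and $2\eta^2D$-Lipschitz on $[0,D]$. Since gaps are nonnegative,
$$\varphi(PV(s,a))\ge\varphi(V(s))-2\eta^2D\langle\phi(s,a),u\rangle .$$
By telescoping, the logarithm of the product over a completed episode is at least $\eta\xi_t-2\eta^2DC_t$.

Let $\iota=\ln(4K/\delta)$. Apply Ville's inequality to each episode with $\eta=1/(4D)$, and to the whole run with $\eta=\pm1/(2D\sqrt K)$. With probability at least $1-\delta/2$, every completed episode $t$ satisfies
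$$\xi_t\le\frac{C_t}2+4D\iota,\qquad \Big|\sum_{\tau\le t}\xi_\tau\Big|\le\frac1{\sqrt K}\sum_{\tau\le t}C_\tau+2D\sqrt K\,\iota. \tag{10}$$

Suppose also that the regret is at most $R_{\rm fix}$. Then $\sum_tC_t\le DK+R_{\rm fix}$, so the second bound in (10) is at most $4\iota R_{\rm fix}$. Hence $\sum_t\Delta_t\le5\iota R_{\rm fix}$, and the regret of every prefix is at most $9\iota R_{\rm fix}$.

The first bound in (10) gives $C_t\le2\Delta_t+10D\iota$, so $(\sum_tC_t^2)^{1/2}\le20\iota R_{\rm fix}$. As $V(s_0)\le\langle q_{\pi^\star},u\rangle$, the learner attains $(q_{\pi^\star},R)$ with $R=20\iota R_{\rm fix}\le\Lambda R_{\rm fix}/7$.

For rescue, run fresh copies of $\mathcal B(\mathbf 1)$ from the current state for $1,2,4,\dots$ steps, until the goal is reached. By the bound just proved, each attempt of length at least $R$ succeeds with probability at least $3/4$. Thus $R_f\le6R$. Apply Theorem 1 with $q=q_{\pi^\star}$. ∎

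## D Omitted details for Section 5

Features are indicators of step types. In every adversarial sequence below, *ordinary* steps cost $1$.

For each class we give a fixed-cost learner whose gaps sum to $O(R)$. By (10), its regret is $O(R\ln K)$ with the required probability. From initial states other than $s_0$, the hidden parameters are irrelevant and the optimal policy is known.

### D.1 Proof of Theorem 3(a) and (b)

**The class.** Steps are ordinary or *slow*. Fix $\epsilon\in(0,1]$ and let $L=\lceil RT/(\epsilon D)\rceil$. At $s_0$ the learner has three kinds of choice.

- *Exit* reaches the goal in $D+1$ ordinary steps.
- Opening one of $4K$ *doors* takes one ordinary step. A wrong door is followed by $D$ ordinary steps. The single right door is followed by $T$ slow steps. The episode then ends with probability $\epsilon$, and otherwise ends after $D$ more ordinary steps.
- The *corridor* has $R$ ordinary steps followed by $L$ slow steps. It ends in a state that names the right door.

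Exit is also available throughout the corridor and the slow path, and it is the only action at the end of the corridor. Only the identity of the right door is unknown.

Let the fixed costs be $u_s$ (slow) and $u_o$ (ordinary). If $Tu_s\ge\epsilon Du_o$, exit is optimal. Otherwise the learner walks the corridor once and then uses the right door. Its gaps sum to at most $R+Lu_s+D\le2R+D+1$.

In both proofs the right door is uniformly random. The learner then opens it before completing the corridor with probability at most $1/4$.

**Part (a).** Put $\bar R=(R^2TK)^{1/3}$. The assumptions give $RT/D\le\bar R\le DK$. Take $\epsilon=\bar R/(DK)$ and $m=\lfloor\bar R/R\rfloor\ge1$. Then $mR\ge\bar R/2$ and $L/m\ge\bar R$.

In world 0 the slow cost is always zero. In world 1 it is an independent Bernoulli$(1/m)$ variable in each episode. In both worlds, the expected regret is at least the expected sum of gaps under the mean cost.

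Call an episode a *scout* if it takes a slow step in the corridor. Let $E$ be the event that the learner completes the corridor in one of its first $m$ scouts, without having opened the right door. Before that episode it has seen at most $m-1$ slow costs, so
$$\Pr\nolimits_1(E)\ge(1-1/m)^{m-1}\Pr\nolimits_0(E)\ge\Pr\nolimits_0(E)/e .$$
Completing the corridor in world 1 incurs gaps of at least $L/m$. If $\Pr_0(E)\ge1/2$, the regret in world 1 is therefore at least $\bar R/(2e)$.

Otherwise, with probability at least $1/4$ in world 0, the learner makes more than $m$ scouts or never opens the right door. Its gaps then sum to at least $\min(mR,\epsilon DK)\ge\bar R/2$. The regret in world 0 is thus at least $\bar R/8$.

**Part (b).** Take $\epsilon=1$, and first let all slow costs be zero. Suppose the learner completes the corridor with probability less than $1/2$. Then with probability at least $1/4$ it never opens the right door, and its regret is at least $DK\ge RT/D$.

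Otherwise there is an episode $k$ in which it completes the corridor with probability at least $1/(2K)$. Set the slow cost to $1$ in that episode only. This leaves the probability unchanged, since $c_k$ is revealed afterwards. On that event the learner pays at least $K+L$, while the right door costs $K+T$. As $R\ge2D$, the difference is at least $RT/(2D)$. ∎

### D.2 Proof of Theorem 3(c)

**The class.** Steps are ordinary or have one of two slow types, $+$ and $-$. Put $N=\lceil8KD/T\rceil$ and $\epsilon=R/(ND)\le1$.

At $s_0$ the learner opens a door, which takes one ordinary step. It then crosses a hallway of $D$ ordinary steps and enters one of two paths. Path $\pm$ reaches the goal in $T$ steps of type $\pm$. From any state of a path, the learner may instead reach the goal in $D$ ordinary steps.

Two known doors lead to the paths $+$ and $-$. The other doors are pairs $(t,b)\in[N+1]\times[A]$, with $A$ large. Set $b_1=1$, and draw $b_2,\dots,b_{N+1}$ and signs $y_1,\dots,y_N$ independently and uniformly.

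- For $t\le N$, the *link* $(t,b_t)$ has a hallway that displays $b_{t+1}$, and it leads to path $y_t$.
- The *prize* $(N+1,b_{N+1})$ skips the hallway with probability $\epsilon$ and leads to a uniformly random path.
- Every remaining door leads through the hallway to a uniformly random path.

For fixed costs, let $V_\pm$ be the optimal values at the path entrances. If $|V_+-V_-|/2\ge\epsilon Du_o$, a known door is optimal. Otherwise every link has gap at most $2\epsilon D$. Following the links and then using the prize gives total gap at most $2R$.

**The adversary.** The *frontier* is the first unopened link. Independently in each episode, a burst occurs with probability $D/T$. A burst sets the cost of one slow type to $1$, and all other slow costs are zero.

The first burst during the time that link $t$ is the frontier hits type $y_t$. After that episode we call the link *exposed*. Every other burst hits a uniformly random type.

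**Regret.** First modify the game so that $(t,b_t)$, for $t\ge2$, acts as a wrong door until $b_t$ has been displayed. The two games differ with probability at most $K/A$. Episode lengths are at most $T+2D+1$, so the difference in regret is negligible for large $A$.

In the modified game, the sign of an unexposed frontier is uniform given the learner's history. Consider the cost after the hallway.

- If the learner does not open an unexposed frontier, its trajectory is conditionally independent of the current cost. Each slow step has mean cost $D/(2T)$, so it pays at least $D/2$ in expectation.
- If it does, each slow step on its path has mean cost $D/T$, so it pays at least $D$.

The policy that opens the prize and follows its path to the end has mean cost $1+(1-\epsilon)D+D/2$ in every episode.

Let $\alpha$ be the probability that all links are opened. The expected number of exposed links is at most $KD/T\le N/8$. The expected regret is therefore at least
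$$(1-\alpha)\epsilon DK+\frac{DN}2\Big(\alpha-\frac18\Big)^+\ \ge\ \min\Big\{\frac{RK}{2N},\ \frac{3DN}{16}\Big\}\ \ge\ \frac{RT}{32D}.$$
The last step uses $8KD/T\le N\le16KD/T$ and $R(T/D)^2\le DK$. Some instance in the class attains this average. ∎

## E Concentration Inequalities

Ville's inequality states that a nonnegative supermartingale starting at $1$ ever exceeds $e^s$ with probability at most $e^{-s}$.

**Lemma 6.** Let $X_t\in[0,1]$ be an adapted sequence. With probability at least $1-3e^{-\Lambda}$, all partial sums satisfy
$$\sum\mathbb E_tX_t^2\le2\sum X_t^2+2\Lambda,\qquad \Big|\sum(X_t-\mathbb E_tX_t)\Big|\le2\sum X_t^2+3\Lambda .$$

*Proof.* We have $e^{-s}\le1-s/2$ on $[0,1]$ and $e^s\le1+s+s^2$ on $[-1,1]$. Hence each of the three variables
$$\exp\big(\tfrac12\mathbb E_tX_t^2-X_t^2\big),\qquad \exp\big(\pm(X_t-\mathbb E_tX_t)-\mathbb E_tX_t^2\big)$$
has conditional mean at most one. Apply Ville's inequality to their running products and combine the bounds. ∎
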